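# Implicit Exploration with Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards corrupted through a confusion matrix can be replaced by unbiased surrogate rewards, and it has been conjectured that the remaining noise helps an agent explore. We ask what an agent learns when this noise is its *only* means of exploration. We study purely greedy tabular agents with any constant learning rate in episodic MDPs: Monte Carlo control with arbitrary transitions, and $Q$-Learning with deterministic transitions. Up to logarithmic factors, a state visited $N$ times almost surely has its action $a$ played $N^{U^*(s,a)/U^*(s)}$ times. Here $U^*$ solves a risk-sensitive Bellman equation whose reward is the negative log-probability of the lowest surrogate value. The noise therefore explores every action, but it also sets the objective. For binary rewards we obtain sublinear regret, with its exact exponent, in all deterministic MDPs and, for Monte Carlo control, in all goal-reaching MDPs. For more reward levels we characterize the confusion matrices that preserve the guarantee in deterministic MDPs. Uniform noise is not among them.

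## 1 Introduction

An agent that always takes its best-looking action can miss a better one forever. Reinforcement learning (RL) algorithms usually prevent this in one of three ways:

- *Random actions*, as in $\epsilon$-greedy or Boltzmann policies.
- *Optimism*, through bonuses or high initial values.
- *Randomized estimates*, which are redrawn at a scale tuned to the visit counts.

Wang, Liu, and Li (2020) suggested another possibility. They perturbed rewards by a confusion matrix and removed the bias by inverting it. Agents trained on the resulting surrogate rewards sometimes did better than agents trained on true rewards, and the authors conjectured that adding and then correcting noise explores implicitly. Their convergence theorem does not address this, since it relies on every state-action pair being sampled infinitely often.

In this paper, we remove every other source of exploration and ask where the noise leads. The agent is greedy, may start from the pessimistic value zero, and uses a constant learning rate, as in their Algorithm 3. Since surrogate rewards are unbiased, one might expect that such an agent either gets stuck or maximizes expected return. In general it does neither. It abandons an action only after a long run of lowest surrogate rewards, and it comes to prefer the policy under which such runs are rarest.

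The paper makes three contributions. (1) We determine the growth of every visit count, up to logarithmic factors (Theorem 1). (2) We deduce sublinear regret with exact exponents for binary rewards (Theorem 2), and characterize the confusion matrices for which this persists with more reward levels (Theorem 3). (3) We show that under random transitions, greedy $Q$-Learning can have linear regret where Monte Carlo control succeeds (Theorem 4).

### Related Work

**Exploration by Perturbation.** Perturbed-history exploration (Kveton et al. 2019), randomized value functions (Russo 2019) and randomized learning rates (Tiapkin et al. 2023) have regret guarantees, but their randomness is designed around visit counts. For plain reward noise, Ma et al. (2025) argue that trajectories become more variable, without deriving regret bounds. Singh et al. (2026) prove sublinear regret for unmodified $Q$-Learning in discounted MDPs, using scheduled random actions. Dauparas, Tomioka, and Hofmann (2018) observed empirically that greedy $Q$-Learning with neural networks can explore. To our knowledge, no earlier result shows that a fixed, bounded reward perturbation gives a greedy agent sublinear regret in an MDP.

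**Learning by Greedy Agents.** With sample averages, the greedy rule fails with positive probability even in bandits (Banihashem et al. 2023). The closest work to ours is by Sarin and Vahid (1999), who showed that a greedy agent with a constant learning rate, facing a single repeated decision, ends up with the action whose worst payoff is highest. Vostroknutov (2012) studied how this depends on the averaging weights. Under a positive confusion matrix all actions have the same worst payoff, so that criterion cannot separate them. This is the case we solve.

Switching after a run of failures goes back to Robbins (1956), and with one state our result is essentially the longest-run law of Erdős and Rényi (1970). The difficulty in an MDP is that states share successors and keep changing one another's run probabilities. The equation that emerges is that of Howard and Matheson (1972).

## 2 Problem Formulation and Preliminaries

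### The Noise-Free Setting

The finite state space $\mathcal S$ is split into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, and each episode passes through them in order. Every state is reachable under some policy. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. Playing $(s,a)$ yields a next state drawn from $P(\cdot\mid s,a)$ and, independently, a reward whose law depends only on $(s,a)$. The reward levels are $0=R_0<\dots<R_{M-1}$, with $M\ge2$.

We write $V^\pi$, $V^*$ and $Q^*$ for undiscounted values, and $\Delta(s,a)=V^*(s)-Q^*(s,a)$. The counts $N_K(s)$ and $N_K(s,a)$ refer to the first $K$ episodes. The regret $\mathrm{Reg}(K)$ is the sum of $V^*(s_1)-V^\pi(s_1)$ over the policies $\pi$ used in those episodes.

### Perturbed and Surrogate Rewards

A true reward $R_i$ is observed as $R_j$ with probability $\mathbf C_{ij}$, independently each time. We assume that $\mathbf C$ is invertible and has positive entries. Following Wang, Liu, and Li (2020), who build on Natarajan et al. (2013), the observation $R_j$ is replaced by the surrogate reward $\hat r=\hat R_j$, where $\hat{\mathbf R}=\mathbf C^{-1}\mathbf R$.

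The vector $\hat{\mathbf R}$ is not constant, and $R_0=0$ is an average of its entries with positive weights. Its smallest entry $\hat R_{\min}$ is therefore negative. Define
$$q_i=\mathbb P(\hat r=\hat R_{\min}\mid r=R_i),\qquad q(s,a)=\mathbb P(\hat r=\hat R_{\min}\mid s,a).$$
All these numbers lie in $(0,1)$.

> **Algorithm 1: Greedy RL with surrogate rewards**
>
> Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and any initial table $Q\ge0$. In each episode:
>
> 1. Follow the greedy policy of $Q$, breaking ties by a fixed order. Observe $(s_h,a_h,\hat r_h)_{h\le H}$.
> 2. For $h=1,\dots,H$, set $Q(s_h,a_h)\leftarrow(1-\alpha)Q(s_h,a_h)+\alpha T_h$.
>
> *$Q$-Learning* uses $T_h=\hat r_h+\gamma\max_bQ(s_{h+1},b)$, with value $0$ after layer $H$.
>
> *Monte Carlo control* uses $T_h=\sum_{j\ge h}\gamma^{j-h}\hat r_j$.

## 3 Exploring with Perturbed Rewards

All proofs are in Appendix A. We write $f_K\approx g_K$ if, almost surely, $|\log f_K-\log g_K|=O(\log\log K)$.

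### The Law of the Visit Counts

**Definition 1.** Let $w(s,a)=-\log q(s,a)$. The *noise value* of a deterministic policy $\pi$ is
$$U^\pi(s,a)=w(s,a)-\log\sum_{s'}P(s'\mid s,a)\,e^{-U^\pi(s')},\qquad U^\pi(s)=U^\pi(s,\pi(s)),\tag{1}$$
with value $0$ after layer $H$. The optimal noise value $U^*$ obeys the same recursion with $U^*(s)=\max_aU^*(s,a)$. Maximizing actions are called *$U$-optimal*.

Thus $e^{-U^\pi(s)}$ is the probability that every surrogate reward from $s$ onward equals $\hat R_{\min}$. Backward induction gives $0<U^\pi\le U^*$.

**Theorem 1.** *Run Algorithm 1 with Monte Carlo control in any MDP, or with $Q$-Learning in an MDP with deterministic transitions. Then for every $(s,a)$,*
$$N_K(s,a)\approx N_K(s)^{\,U^*(s,a)/U^*(s)}.\tag{2}$$
*Consequently $N_K(s,a)\approx K^{\nu(s,a)}$, where*
$$\nu(s,a)=\max\prod_{j=1}^{h}\frac{U^*(s_j,a_j)}{U^*(s_j)}>0$$
*and the maximum is over feasible paths from $s_1$ to $(s_h,a_h)=(s,a)$. If some action is suboptimal, then*
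$$\mathrm{Reg}(K)\approx K^\rho,\qquad \rho=\max\{\nu(s,a):\Delta(s,a)>0\}.$$

Every action is played polynomially often, and $U$-optimal actions are played with limiting frequency one. The exponents do not depend on $\alpha$, $\gamma$ or the initial table. The agent never computes $U^*$, which appears only in how long it keeps each policy.

### Binary Rewards

Let the levels be $0$ and $1$, with error rates $e_+=\mathbf C_{10}$ and $e_-=\mathbf C_{01}$ satisfying $e_++e_-<1$. Put $\lambda=(1-e_+-e_-)/(1-e_-)$.

**Theorem 2.** *The regret exponent satisfies $\rho<1$ in each of the following cases.*

1. *Transitions and true rewards are deterministic, and either update is used.*
2. *The total true reward of an episode is at most $1$, and Monte Carlo control is used.*
3. *Every positive gap $\Delta(s,a)$ exceeds $\lambda\binom H2$, and Monte Carlo control is used.*

Case 2 covers goal-reaching tasks with arbitrary dynamics. By case 3, in *every* MDP with binary rewards, symmetric noise close enough to $1/2$ gives greedy Monte Carlo control sublinear regret.

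**What drives the exploration.** Take $H=1$ and $Q=0$, with a first action of mean reward $1/2$ and a second of mean reward $1$. With true or uncorrected rewards, the first value never becomes negative, so the second action is never tried.

Surrogate rewards with Robbins–Monro learning rates in $(0,1)$ also fail. If the first action were played forever, its value would converge to $1/2$, so with positive probability it stays positive after some fixed step $m$. Making the first $m$ observations equal to $1$ only raises it. The agent is therefore stuck with positive probability.

The constant learning rate keeps the fluctuations alive, and the correction lets them reach below the initial values. Beyond giving $\hat R_{\min}<0$, unbiasedness is not used in Theorem 1. In particular, surrogate rewards built from any fixed positive estimates of $e_\pm$ with sum below one give the same exponents.

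### Multi-Outcome Rewards

**Theorem 3.** *Fix $\mathbf R$, $\mathbf C$ and either update. The following are equivalent.*

1. *In every MDP with deterministic transitions and true rewards, there is $\epsilon>0$ with $\mathrm{Reg}(K)=O(K^{1-\epsilon})$ almost surely.*
2. *There are $b\in\mathbb R$ and $b'>0$ with $q_i=e^{-b-b'R_i}$ for all $i$.*

*If condition 2 fails and the $q_i$ are not all equal, some such MDP has linear regret almost surely.*

Suitable matrices exist for every $\mathbf R$. For small $\delta$, take a positive stochastic matrix near the identity whose first column is $\mathbf C_{i0}=(1-\delta)\delta^{R_i}$. Then $\hat{\mathbf R}$ is near $\mathbf R$, so $q_i=\mathbf C_{i0}$.

### Bootstrapping with Random Transitions

The restriction on $Q$-Learning in Theorem 1 cannot be removed.

**Theorem 4.** *For any binary error rates as above and any $\alpha,\gamma$, there is an MDP with $H=2$ and total reward at most $1$ in which greedy $Q$-Learning has linear regret almost surely.*

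## 4 Examples

The numbers below are computed from Theorem 1, not simulated.

**Combination lock.** One action sequence earns a final reward of $1$, and all other rewards are $0$. With $e_+=e_-=e$, put $w_0=-\log(1-e)$ and $w_1=-\log e$. Then
$$\rho=\frac{Hw_0}{(H-1)w_0+w_1}.$$

| Noise rate $e$ | 0.3 | 0.1 | 0.01 |
|---|---|---|---|
| $\rho$ for $H=10$ | 0.81 | 0.32 | 0.02 |

**Uniform noise on three levels.** Let $\mathbf R=(0,1,2)$, and replace each reward by a uniformly random level with probability $\omega\in(0,1)$. Then $q_1=q_2=\omega/3<q_0$. Offered the reward sequences $(1,1,1)$ and $(0,2,2)$, the agent takes the first with frequency one, although its return is lower. For $\omega=0.3$, the better sequence is played about $K^{0.70}$ times.

## 5 Conclusions

For greedy tabular agents, perturbing and then correcting rewards does produce exploration. It also imposes the objective (1), which may or may not agree with expected return. Our results are asymptotic. The hidden constants and the initial transient depend on the instance and on $\alpha$, and may be very large. The rates are slower than those of optimistic algorithms, and we do not claim to explain the finite-time speedups observed with neural networks.

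## References

- Banihashem, K.; Hajiaghayi, M.; Shin, S.; and Slivkins, A. 2023. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.
- Dauparas, J.; Tomioka, R.; and Hofmann, K. 2018. Depth and nonlinearity induce implicit exploration for RL. arXiv:1805.11711.
- Erdős, P., and Rényi, A. 1970. On a new law of large numbers. *J. Analyse Math.* 23.
- Howard, R., and Matheson, J. 1972. Risk-sensitive Markov decision processes. *Management Science* 18.
- Kveton, B.; Szepesvári, C.; Ghavamzadeh, M.; and Boutilier, C. 2019. Perturbed-history exploration in stochastic multi-armed bandits. arXiv:1902.10089.
- Ma, H.; Fu, G.; Luo, Z.; Wu, J.; and Leong, T.-Y. 2025. Exploration by random reward perturbation. arXiv:2506.08737.
- Natarajan, N.; Dhillon, I.; Ravikumar, P.; and Tewari, A. 2013. Learning with noisy labels. *NeurIPS*.
- Robbins, H. 1956. A sequential decision problem with a finite memory. *PNAS* 42.
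- Russo, D. 2019. Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*.
- Sarin, R., and Vahid, F. 1999. Payoff assessments without probabilities: A simple dynamic model of choice. *Games and Economic Behavior* 28.
- Singh, R.; Chandak, S.; Moulines, E.; Borkar, V.; and Bambos, N. 2026. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
- Tiapkin, D., et al. 2023. Model-free posterior sampling via learning rate randomization. arXiv:2310.18186.
- Vostroknutov, A. 2012. Non-probabilistic decision making with memory constraints. *Economics Letters* 117.
- Wang, J.; Liu, Y.; and Li, B. 2020. Reinforcement learning with perturbed rewards. *AAAI*. arXiv:1810.01032.
- Williams, D. 1991. *Probability with Martingales*. Cambridge University Press.

## Appendix A: Proofs

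The letters $c,C$ denote positive deterministic constants that may change from line to line. They may depend on the MDP, the noise and the parameters of Algorithm 1. "For large $k$" means beyond an almost surely finite random index. We use two standard facts about adapted events $A_n$ with conditional probabilities $p_n$.

- **(Runs)** If $p_n\le q<1$ for all $n$, the longest run of occurrences among the first $n$ events is at most $C\log n$ for large $n$. If $p_n\ge q>0$, it is at least $c\log n$. These follow from Borel–Cantelli, using a union bound and disjoint blocks respectively.
- **(Lévy)** Almost surely, finitely many $A_n$ occur if $\sum p_n<\infty$, and otherwise $\sum_{j\le n}\mathbf 1_{A_j}\sim\sum_{j\le n}p_j$ (Williams 1991, Theorem 12.15).

Put $\beta=1-\alpha$ and $x=\hat r-\hat R_{\min}\ge0$. For $s\in\mathcal S_h$, let
$$Y(s,a)=Q(s,a)-\hat R_{\min}\sum_{j=0}^{H-h}\gamma^j .$$
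The table $Y$ is positive and bounded. It has the same greedy policy as $Q$ and obeys the same update with rewards $x$. An update with $x>0$ leaves its entry at least $y_0$, defined as $\alpha$ times the least positive value of $x$.

Let $Z(s)$ be the largest entry at $s$, and $\theta(s)$ the second largest, counted with multiplicity. The *level* of $s$ is $\ell(s)=\log_\beta\theta(s)$. A *drop* at $s$ is an update whose result is at most the previous $\theta(s)$. A visit to $s$ is *low* if $x=0$ at that step and all later steps of the episode.

Only a largest entry is updated, and it is multiplied by at least $\beta$. This gives three facts, for either update and any transitions.

- **(F1)** The level and greedy action at $s$ change only at drops. The level never decreases, and rises by at most $1$ per visit.
- **(F2)** Always $Y(s,a)\ge\min\{Y_{\rm initial}(s,a),\beta\theta(s)\}\ge c\beta^{\ell(s)}$. Just after a drop, every entry at $s$ is at most the previous $\theta(s)$, hence at most $\beta^{\ell(s)-1}$.
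- **(F3)** If $Y(s,a)\le\beta^n$, then $(s,a)$ has been played at least $n-C$ times, and its last $n-C$ plays had $x=0$.

Lemmas 1–4 assume the setting of Theorem 1. The first gives rough bounds on the levels.

**Lemma 1.** *There are constants $c_0,C_0$ such that, for large $k$, every level at episode $k$ lies in $[c_0(\log k)^{1/H},\,C_0\log k]$.*

*Proof.* Apply (F2) at the latest drop at $s$, followed by (F3) and (Runs). Once $\ell(s)$ is large, this gives
$$\ell(s)\le C\log N_k(s,a)\quad\text{for every }a.\tag{3}$$
The upper bound follows.

*Monte Carlo control.* Suppose $N_k(s)\to\infty$. By (Runs), $s$ has had $m\ge c\log N_k(s)$ consecutive low visits, each of which multiplies the largest entry by $\beta$. Some action is played at least $m/|\mathcal A|$ times in this run, and at its last such play $Z(s)\le C\beta^{m/|\mathcal A|}$. Hence $\ell(s)\ge c\log N_k(s)$. By (3) and the law of large numbers, $\log N_k(s')\ge c\log N_k(s)$ for every successor $s'$. Induction from $N_k(s_1)=k$ gives $\ell(s)\ge c\log k$ everywhere.

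*$Q$-Learning.* For $p\in(0,1]$, put $b=1-\beta^p\ge\alpha p$ and
$$\Phi=\sum_hb^{-h}\sum_{s\in\mathcal S_h,\,a}Y(s,a)^p\le Cp^{-H}.$$
In an episode with all $x=0$, the entry $Z(s_h)$ becomes $\beta Z(s_h)+\alpha\gamma Z(s_{h+1})$. Since $t\mapsto t^p$ is subadditive, $\Phi$ changes by at most
$$\sum_hb^{-h}\big(-bZ(s_h)^p+Z(s_{h+1})^p\big)=-Z(s_1)^p.$$
Among $m$ consecutive such episodes, one therefore has $Z(s_1)^p\le C/(mp^H)$. Taking $p=(eC/m)^{1/H}$ gives $Z(s_1)\le e^{-1/p}$. By (Runs) we may take $m\ge c\log k$, so $\ell(s_1)\ge c(\log k)^{1/H}$.

Finally, let $(s,a)$ lead to $s'$, with $\ell(s)$ large. By (F2), some update of $(s,a)$ produced a value at most $\beta^{\ell(s)-1}$. That value was at least $\alpha\gamma\theta(s')$, so $\ell(s')\ge\ell(s)-C$. ∎

We now cut time into periods of constant policy. Let $\mathcal S^\pi$ be the set of states reachable under $\pi$. Wait until $\theta(s)<y_0$ for all $s$. From then on, call the table *charged* if its greedy policy $\pi$ has $Z(s)\ge y_0$ throughout $\mathcal S^\pi$.

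A *stay* starts from a charged table and ends with the first episode containing a drop. It is followed by a *break*, possibly empty, which lasts until the table is charged again. A stay and its break form a *round*. Episodes before the first stay count as break episodes.

An episode with all $x>0$ causes no drop and leaves $Z\ge y_0$ at the states it visits. From any table, the probability of becoming charged within $|\mathcal S|$ episodes is therefore at least $c$. So break lengths have uniform geometric tails. By Lemma 1, there are infinitely many rounds.

**Lemma 2.** *For each $p\ge1$ there is $C_p$ such that the following holds for all sufficiently large $L$. Let a stay start with policy $\pi$ and levels $\ell(s)\in[c_0L^{1/H},C_0L]$. Put $\eta=\log L$, and call $s\in\mathcal S^\pi$ ripe if $Y(s,\pi(s))\le\beta^{\ell(s)-\eta^2}$. With conditional probability at least $1-L^{-p}$:*

1. *The length $D$ of the stay satisfies $\log D\le\ell(s)U^\pi(s)+C_p\eta$ for all $s\in\mathcal S^\pi$.*
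2. *At its end exactly one state $\sigma$ is ripe, and $\sigma$ drops.*
3. *The stay visits $\sigma$ at least $\exp(\ell(\sigma)U^\pi(\sigma)-C_p\eta)$ times.*
4. *The dropped entry is at most $(1-L^{-C_p})\beta^{\ell(\sigma)}$.*

*Proof.* Extend the stay by following $\pi$ forever and updating the entries $y(s)=Y(s,\pi(s))$. For $Q$-Learning, bootstrap from $y(s')$. This process has i.i.d. episodes and agrees with the real one through the end of the stay. The quantities $\ell(s)$ and $\theta(s)$ keep their starting values in this proof.

Given which episodes visit $s$, those visits are independently low with probability $e^{-U^\pi(s)}$. Say that the most recent visit has lag $0$, the one before has lag $1$, and so on. Unrolling the update gives two bounds.

- After $n$ consecutive low visits, $y(s)\le Cn^H\beta^n$. For Monte Carlo control each such visit multiplies $y(s)$ by $\beta$. For $Q$-Learning, the entries on the path from $s$ are multiplied by $\beta I+\alpha\gamma S$, where $S$ is a shift matrix with $S^H=0$.
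- A visit at lag $j\ge H$ that is not low contributes at least $y_0(\alpha\gamma)^H\beta^j$ to $y(s)$. For $Q$-Learning, a positive reward moves up the path by one layer per episode.

Since $y(s)$ starts at or above $y_0$, the second bound shows that $y(s)\le\beta^n$ implies the following event $E(s,n)$: there have been at least $\lfloor n-C\rfloor$ visits to $s$, and those at lags $H,\dots,\lfloor n-C\rfloor-1$ were low. At any fixed episode, or any fixed visit to $s$,
$$\mathbb P(E(s,n))\le Ce^{-nU^\pi(s)}.\tag{4}$$
We show that each claim fails with probability $O(L^{-p-1})$.

*Claim 1.* Let $s$ attain $B=\min_{s\in\mathcal S^\pi}\ell(s)U^\pi(s)$. By the first bound, the stay is over once $s$ has had $n=\lceil\ell(s)+C\eta\rceil$ consecutive low visits. Splitting its visits into blocks of length $n$ gives $\mathbb ED\le Cne^{nU^\pi(s)}\le e^BL^C$. By Markov's inequality, $D\le T:=e^BL^{C+p+1}$ except with probability $L^{-p-1}$.

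*Claim 2.* Let $u\ne s$ be reachable, with $u$ not in a later layer than $s$. The event $E(s,\cdot)$ does not involve the rewards received at $u$. The event $E(u,\ell(u)-\eta^2)$ requires at least $\ell(u)-\eta^2-C$ of those rewards to vanish. Condition on the trajectories and all other rewards, and use (4). The probability that both states are ripe after some episode $t\le T$ is at most
$$CT\,e^{-(\ell(s)-\eta^2)U^\pi(s)}e^{-c(\ell(u)-\eta^2)}\le\exp\big(C_p\eta^2-cL^{1/H}\big).$$
A state that drops is ripe, so the claim follows.

*Claim 3.* For each $s$, sum (4) with $n=\ell(s)$ over its first $e^{\ell(s)U^\pi(s)}L^{-p-1}$ visits.

*Claim 4.* Fix $s$, and put $n=\lceil\ell(s)\rceil$ and $m=\lceil C'_p\eta\rceil$. Because $x$ takes finitely many values, there is a constant integer $J$ such that distinct sequences $(\xi_j)_{j<m}$ of such values have sums $\sum_j\beta^{jJ}\xi_j$ at least $c\beta^{mJ}$ apart.

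By the proof of Claim 3, we need only consider the $v$-th visit to $s$ for $n+mJ\le v\le T$. Let $\xi_j$ be the reward $x$ received at $s$ at lag $n+jJ$. Then
$$y(s)=y'+\alpha\beta^n\sum_{j=0}^{m-1}\beta^{jJ}\xi_j,$$
where $y'$ and $E(s,\ell(s))$ are jointly independent of the $\xi_j$. Take $\epsilon=c'\beta^{mJ}$ with $c'$ small. Given $y'$, at most one sequence $(\xi_j)$ puts $y(s)$ in $[(1-\epsilon)\theta(s),\theta(s)]$. Each sequence has probability at most $e^{-cm}$.

By (4), the total probability over $v\le T$ is at most $CTe^{-B}e^{-cm}$. This is $O(L^{-p-1})$ if $C'_p$ is large, and $\epsilon\ge L^{-C_p}$ for a suitable $C_p$. ∎

Let stay $i$ start at episode $k_i$, with policy $\pi_i$ and levels $\ell_i$. Put $L_i=\log k_i$ and $\eta_i=\log L_i$. Lemma 1 gives $\ell_i(s)/\eta_i\to\infty$ for every $s$.

**Lemma 3.** *For large $i$, the following hold.*

1. *We have $i\le L_i^C$, and break $i$ lasts at most $C\eta_i$ episodes. Stay $i$ satisfies all claims of Lemma 2 for a fixed $p$. Write $\sigma_i$ for its ripe state.*
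2. *Only $\sigma_i$ drops in round $i$. In particular, $\pi_{i+1}$ and $\pi_i$ agree at all other states.*
3. *For every $(s,a)$ there is a last $j<i$ with $\sigma_j=s$ and $\pi_j(s)=a$. It satisfies $\ell_j(s)\ge\ell_i(s)-C\eta_i$.*

*Proof.* *Part 1.* Let $\Psi$ be the sum of $\log(1/Y)$ over the $|\mathcal A|-1$ smallest entries at every state. It changes only at drops, and a drop to the value $y$ raises it by $\log(\theta/y)\ge0$. By (F2) and Lemma 1, $\Psi\le CL_i$ at episode $k_i$.

By Lemma 2 with $p=1$ and (Lévy), at least $i/3$ of the earlier stays raised $\Psi$ by at least $L_i^{-C_1}$. Hence $i\le CL_i^{C_1+1}$. For $p=2(C_1+1)$ we then have $\sum_iL_i^{-p}<\infty$. Applying (Lévy) to Lemma 2 and to the geometric tails of the breaks proves part 1.

Say that stay $j$ *uses* $(s,a)$ if $s\in\mathcal S^{\pi_j}$ and $\pi_j(s)=a$. The other two parts rest on the following claim.

> (∗) If $s$ drops in round $i$, with $i$ large, then for every $a$ there is a last stay $j\le i$ that uses $(s,a)$. It satisfies $\sigma_j=s$ and $\ell_j(s)\ge\ell_i(s)-C\eta_i$.

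There are at most $L_i^C$ break episodes up to the end of round $i$. Apply (Runs) to the plays of $(s,a)$ made during breaks. Among them, every run with $x=0$ so far has length at most $C\eta_i$.

Just after the drop, $Y(s,a)\le\beta^{\ell_i(s)}$, so the last $\ell_i(s)-C$ plays of $(s,a)$ had $x=0$. Hence $j$ exists, and at most $C\eta_i$ plays of $(s,a)$ separate the end of stay $j$ from the drop. At the end of stay $j$, therefore,
$$\beta^{\ell_j(s)+1}\le Y(s,a)\le\beta^{\ell_i(s)-C\eta_i}.$$
This proves the bound on $\ell_j(s)$ and shows that $j\to\infty$ with $i$. Lemma 1 now gives $L_j\ge cL_i^{1/H}$, so $\eta_j^2>C\eta_i$. Thus $s$ is ripe at the end of stay $j$, and $s=\sigma_j$. This proves (∗).

*Part 2.* A state in $\mathcal S^{\pi_i}\setminus\{\sigma_i\}$ is not ripe at the end of stay $i$. It cannot drop in a break of length $C\eta_i<\eta_i^2$. The route to $\sigma_i$ therefore survives, so $\sigma_i\in\mathcal S^{\pi_{i+1}}$.

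Suppose that some $s\notin\mathcal S^{\pi_i}$ drops in round $i$. Let $j<i$ be the last stay with $s\in\mathcal S^{\pi_j}$, which exists and is large by (∗). Applying (∗) with $a=\pi_j(s)$ gives $s=\sigma_j\in\mathcal S^{\pi_{j+1}}$. This contradicts the choice of $j$.

*Part 3.* Apply (∗) to the last round before $i$ in which $s$ drops. By (F1), the level of $s$ has risen by at most $C\eta_i$ since that round began. ∎

Claims 1 and 3 of Lemma 2 imply, for large $i$,
$$\ell_i(\sigma_i)U^{\pi_i}(\sigma_i)\le\ell_i(v)U^{\pi_i}(v)+C\eta_i\quad\text{for all }v\in\mathcal S^{\pi_i}.\tag{5}$$
The next lemma uses (5) to show that an action is abandoned only after the policy below it has become $U$-optimal.

**Lemma 4.** *For large $i$, we have $U^{\pi_i}(\sigma_i)=U^*(\sigma_i,\pi_i(\sigma_i))$.*

*Proof.* We prove the following by downward induction on $h=H+1,\dots,2$.

> For large $i$, if $\sigma_i$ lies in a layer before $h$, then $\pi_i$ is $U$-optimal at all states in layers $h,\dots,H$.

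The case $h=H+1$ is vacuous. Assume the statement for $h+1$. For $s\in\mathcal S_h$, write $u_j(s)=U^*(s,\pi_j(s))$. Then $U^{\pi_j}(s)=u_j(s)$ whenever $j$ is large and $\sigma_j$ lies in layer $h$ or earlier.

Call round $i$ *early* if $\sigma_i$ lies in a layer before $h$. There are infinitely many early rounds, since $s_1$ drops infinitely often. Take large consecutive early rounds $i'<i$. The policies $\pi_j$ with $i'<j\le i$ agree on all layers before $h$. Put $m(s)=\max_{i'<j\le i}u_j(s)$. We claim that $u_i=m$ on $\mathcal S_h$.

Otherwise, choose $s$ minimizing $\kappa=u_i(s)/m(s)<1$. Let $j<i$ be the last index in the interval with $u_j(s)=m(s)$. The action at $s$ changes in round $j$, so $\sigma_j=s$, and $s$ is reachable under both $\pi_j$ and $\pi_i$. Part 3 of Lemma 3 gives $\ell_j(s)\ge\ell_i(s)-C\eta_i$.

By the choice of $\kappa$, we have $U^{\pi_i}\ge\kappa U^{\pi_j}$ on $\mathcal S_h$. Jensen's inequality gives
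$$-\log\sum_{s'}P(s')e^{-\kappa U(s')}\ge-\kappa\log\sum_{s'}P(s')e^{-U(s')}.$$
Applying this in (1), layer by layer, shows that every state $v$ before layer $h$ satisfies
$$U^{\pi_i}(v)\ge\kappa U^{\pi_j}(v)+(1-\kappa)\min w\ge\kappa U^{\pi_j}(v)+c.$$
The last step holds because $\kappa$ has finitely many possible values. Take $v=\sigma_i$, which is also reachable under $\pi_j$. Monotonicity of the levels and (5) for round $j$ give
$$\begin{aligned}
\ell_i(v)U^{\pi_i}(v)&\ge\kappa\,\ell_j(v)U^{\pi_j}(v)+c\,\ell_i(v)\\
&\ge\kappa\,\ell_j(s)m(s)-C\eta_i+c\,\ell_i(v)\\
&\ge\ell_i(s)U^{\pi_i}(s)-C\eta_i+c\,\ell_i(v).
\end{aligned}$$
Since $\ell_i(v)/\eta_i\to\infty$, this contradicts (5) for round $i$.

Thus $u_i=m$. Also $u_{i'+1}=u_{i'}$, because round $i'$ changes no action in layer $h$. At each late enough early round, $u_i(s)$ therefore dominates every $u_j(s)$ since some fixed index. By part 3 of Lemma 3, every action occurs as $\pi_j(s)$ infinitely often. Hence $u_i(s)=U^*(s)$ for all large early $i$, which completes the induction. ∎

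*Proof of Theorem 1.* Let episode $K$ lie in round $i$, so that $\eta_i\le\log\log K$.

There have been at most $L_i^C$ stays and break episodes. By claim 1 of Lemma 2, apart from finitely many initial exceptions, each stay that uses $(s,a)$ has length at most $\exp(\ell_i(s)U^*(s,a)+C\eta_i)$.

Conversely, take $j$ from part 3 of Lemma 3. By claim 3 of Lemma 2 and by Lemma 4, stay $j$ plays $(s,a)$ at least $\exp(\ell_i(s)U^*(s,a)-C\eta_i)$ times. Therefore
$$\log N_K(s,a)=\ell_i(s)U^*(s,a)+O(\log\log K).$$
Summing the counts over $a$ gives $\log N_K(s)=\ell_i(s)U^*(s)+O(\log\log K)$. Eliminating $\ell_i(s)$ proves (2).

The law of large numbers gives $N_K(s')\sim\sum_{s,a}P(s'\mid s,a)N_K(s,a)$, and the formula for $\nu$ follows by induction on the layer. Finally, the regret of an episode is the conditional expectation of the sum of $\Delta$ along it. By (Lévy), $\mathrm{Reg}(K)\sim\sum_{s,a}\Delta(s,a)N_K(s,a)$. ∎

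*Proof of Theorem 2.* It suffices to show that every $U$-optimal action has gap zero. We have $q_0=1-e_-$ and $q_1=q_0(1-\lambda)$. If $n$ steps remain from $s$ and $G$ is their total true reward, then
$$e^{-U^\pi(s,a)}=q_0^n\,\mathbb E_\pi\big[(1-\lambda)^G\mid s,a\big].$$
In case 1 the expectation equals $(1-\lambda)^{Q^\pi(s,a)}$. In case 2 it equals $1-\lambda Q^\pi(s,a)$. In both cases $U^*(s,\cdot)$ and $Q^*(s,\cdot)$ order the actions identically.

For case 3, use
$$1-\lambda G\le(1-\lambda)^G\le1-\lambda G+\lambda^2\tbinom H2.$$
The quantity $(1-q_0^{-n}e^{-U^*(s,a)})/\lambda$ thus lies between $Q^*(s,a)-\lambda\binom H2$ and $Q^*(s,a)$. An action maximizing it has gap at most $\lambda\binom H2$, and hence gap zero. ∎

*Proof of Theorem 3.* Under condition 2, $U^*(s,a)=nb+b'Q^*(s,a)$ when $n$ steps remain. Theorem 1 gives condition 1.

Suppose condition 2 fails, and put $w_i=-\log q_i$. If $\mathbf w$ is constant, every exponent $\nu$ equals $1$, so condition 1 fails in a bandit with two different rewards.

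Otherwise, $\mathbf R$ and $\mathbf w$ are nonzero linear functionals on $\{z:\sum_iz_i=0\}$ and are not positive multiples of each other. The relatively open cone $\{z\cdot\mathbf R>0>z\cdot\mathbf w\}$ is nonempty, so it contains an integer point. The positive and negative parts of this point give the multiplicities of two reward sequences of equal length.

Build an MDP in which the first action selects one sequence and later actions have no effect. The sequence with lower return has strictly higher noise value. By Theorem 1 it is played with frequency one. ∎

*Proof of Theorem 4.* There are two actions, $a$ and $b$, both paying $0$ at $s_1$. Action $a$ leads to a state $u_0$ where both actions pay $1$. Action $b$ leads uniformly to one of $u_1,\dots,u_d$, where both actions pay $0$. We show that $N_K(s_1,a)=o(K)$ if $d$ is large. We may assume $N_K(s_1,a)\to\infty$.

By (Runs), some $m\ge c\log N_K(s_1,a)$ consecutive plays of $(s_1,a)$ are low. During them $Z(u_0)$ is multiplied by at most $\beta$ every two visits, so afterwards $Y(s_1,a)\le C\beta^{m/2}$. By (F2), for large $K$,
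$$\ell(s_1)\ge c_1\log N_K(s_1,a),\tag{6}$$
where $c_1$ does not depend on $d$.

Also by (F2), $Y(s_1,b)\le\beta^{\ell(s_1)-1}$ just after the $v$-th play of $(s_1,b)$, for some $v\le K$. By (F3), $v\to\infty$ with $K$. Put $n=\lfloor\ell(s_1)/3\rfloor$. Each of the last $n$ of those plays reached a state $u$ with $Z(u)\le C\beta^{2n}$. For large $n$, the preceding $n$ visits to that state must have had $x=0$.

Let $F(v,n)$ be the event that each of plays $v-n+1,\dots,v$ reaches a state whose preceding $n$ visits had $x=0$. It shrinks as $n$ grows. Summing over the set $W$ of states reached in these plays gives
$$\mathbb P(F(v,n))\le\sum_{W\ne\emptyset}\Big(\frac{|W|}{d}\Big)^nq_0^{\,n|W|}\le2^d\Big(\frac{\mu}{d}\Big)^n,\qquad \mu=\max_{j\ge1}jq_0^{\,j}.$$
For $d>\mu$, Borel–Cantelli shows that $F(v,\lceil2\log v/\log(d/\mu)\rceil)$ occurs only finitely often. Hence $\ell(s_1)\le7\log K/\log(d/\mu)$ for large $K$. If $d$ is large enough, (6) then gives $N_K(s_1,a)\le\sqrt K$, and so $\mathrm{Reg}(K)/K\to1$. ∎
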